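# How many solutions lie in the Kantorovich ball of a generalized equation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under metric regularity, the Kantorovich and Smale theorems for an inclusion $0\in f(u)+F(u)$ in Banach spaces give a solution in an explicit ball, but not its uniqueness. We ask how many solutions this ball can contain if, for each right-hand side, the inclusion linearized at the starting point has at most $q$ solutions in the tripled ball. Here $F$ is any mapping with closed graph. Let $\alpha\in(0,1]$ be the Kantorovich parameter. The largest possible number is exactly $2^{q-1}$ for $\alpha\le 5/9$. For $5/9<\alpha<3/4$ it is still exponential in $q$, but it exceeds $2^{q-1}$ when $q\ge3$. For $3/4<\alpha<12\sqrt2-16$ it lies between $q!$ and $q^{C(\alpha)q}$, provided the bound on $D^2f$ holds on the doubled ball. For larger $\alpha$ it is infinite once $q$ is large. In Smale's $\alpha$-theory the first two transitions occur at $3-5/\sqrt3$ and $3-7/\sqrt6$.

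## 1. Introduction

Kantorovich's theorem [9] draws three conclusions about an equation $f(u)=0$. An explicit ball around the starting point contains a zero, Newton's method converges to it, and the ball contains no other zero. Smale's $\alpha$-theory [15,17] does the same for analytic functions, using derivatives at the starting point only.

Much of this theory has been carried over to the generalized equation

$$0\in f(u)+F(u),\tag{1.1}$$

where $f:X\to Y$ is a smooth map between Banach spaces and $F:X\rightrightarrows Y$ has closed graph. Following Josephy [8], one starts at $x_0=x$ and solves

$$0\in f(x_n)+Df(x_n)(x_{n+1}-x_n)+F(x_{n+1}).\tag{1.2}$$

Under Robinson's strong regularity [12], all three conclusions survive, with uniqueness in a localized form; see Ferreira and Silva [6], and also [4,5]. Adly, Ngai and Nguyen [1] obtained the first two conclusions, in both Kantorovich's and Smale's settings, assuming only that $\Phi=Df(x)+F$ is metrically regular. The third is necessarily lost, since $\Phi$ need not be injective.

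This paper asks what replaces it. Suppose that $\Phi$ is at most $q$-to-one near $x$, so that $q=1$ corresponds to strong regularity. *How many solutions of (1.1) can lie in the ball provided by [1]?*

One might expect the answer $q$, with one solution on each branch of $\Phi^{-1}$. But branches can merge and split, so that a whole cluster of solutions looks like a single branch when seen from another cluster. The answer changes three times as the Kantorovich parameter $\alpha$ increases. Under the assumptions of Definition 3.1 it is as follows, with $C$ depending only on $\alpha$.

| Range of $\alpha$ | Largest possible number of solutions |
|---|---|
| $0<\alpha\le5/9$ | exactly $2^{q-1}$ |
| $5/9<\alpha<3/4$ | between the $q$-th Pell number $1,2,5,12,\dots$ and $C^{q-1}$ |
| $3/4<\alpha<12\sqrt2-16$ | between $q!$ and $q^{Cq}$ |
| $12\sqrt2-16<\alpha\le1$ | infinite for large $q$ |

All the lower bounds are realized with quadratic $f$. The upper bound in the third row uses the bound on $D^2f$ on twice the Kantorovich ball.

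Apart from the case $q=1$, the closest earlier work concerns the fixed point set of a set-valued contraction in the sense of Nadler [11]. Schirmer [14] asked which properties of the values this set inherits, and Saint Raymond [13] showed that compactness is one of them. Lower bounds on the number of coincidence points or fixed points appear in [3,16]. We know of no earlier upper bound in terms of the maximal cardinality of the values. Corollary 3.7 gives one.

Section 2 fixes the notation and recalls the theorem of [1]. Section 3 proves the results in the table, and Section 4 treats analytic $f$.

## 2. Preliminaries

We write $\mathbb B[x,r]$ for a closed ball, $|S|$ for the cardinality of a set, $d(u,S)$ for the distance from a point to a set, and $d^H$ for the Hausdorff distance. Lipschitz continuity of a set-valued mapping refers to $d^H$.

**Definition 2.1.** Let $\Phi:X\rightrightarrows Y$, $x\in X$ and $R,s>0$. As in [1], $\operatorname{reg}(\Phi,x,R,s)$ is the infimum of all $\tau>0$ such that

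$$d(u,\Phi^{-1}(y))\le\tau\, d(y,\Phi(u))\quad\text{whenever } u\in\mathbb B[x,R],\ d(y,\Phi(u))<s .$$

The *multiplicity* of $\Phi$ on $\mathbb B[x,R]$ is

$$\operatorname{mult}(\Phi,x,R)=\sup_{y\in Y}\big|\Phi^{-1}(y)\cap\mathbb B[x,R]\big| .$$

If $\Phi^{-1}$ is $1$-Lipschitz on $Y$ with nonempty finite values, then $\Phi$ has closed graph and $\operatorname{reg}(\Phi,x,R,s)\le1$ for all $x,R,s$. All our examples are of this kind.

Let $f$ be of class $C^2$ on an open set containing $\mathbb B[x,r]$, let $F$ have closed graph, and put $\Phi=Df(x)+F$. For $\tau>0$ and $\alpha\in(0,1]$ define

$$\beta=\tau\, d(0,f(x)+F(x)),\qquad K=\tau\sup_{u\in\mathbb B[x,r]}\|D^2f(u)\|,\qquad \varrho=\frac{2\beta}{1+\sqrt{1-\alpha}} .$$

We call $\mathbb B[x,\varrho]$ the *Kantorovich ball*. The regularity assumption of [1] is

$$\tau>\operatorname{reg}(\Phi,x,4r,s),\qquad d(0,f(x)+F(x))<s.\tag{2.1}$$

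**Theorem 2.2** ([1, Theorem 3.4])**.** *If (2.1) holds, $2\beta K\le\alpha$ and $\varrho\le r$, then some sequence generated by (1.2) from $x$ converges to a solution of (1.1) in $\mathbb B[x,\varrho]$.*

We use metric regularity only through the following standard continuation argument.

**Lemma 2.3.** *Let $\kappa>\operatorname{reg}(\Phi,x,R,s)$, $u\in\Phi^{-1}(y)$ and $y'\in Y$. If $\|u-x\|+\kappa\|y-y'\|\le R$, then there is $u'\in\Phi^{-1}(y')$ with $\|u-u'\|\le\kappa\|y-y'\|$.*

**Proof.** Assume $y'\ne y$. Divide $[y,y']$ by points $y_0=y,\dots,y_m=y'$ into equal pieces of length $\ell<s$, and put $u_0=u$. If $u_k\in\Phi^{-1}(y_k)$ and $\|u_k-u\|\le k\kappa\ell$ with $k<m$, then $u_k\in\mathbb B[x,R]$ and $d(y_{k+1},\Phi(u_k))\le\ell$. Hence some $u_{k+1}\in\Phi^{-1}(y_{k+1})$ satisfies $\|u_{k+1}-u_k\|<\kappa\ell$. Take $u'=u_m$. □

**Remark 2.4.** Finite multiplicity is automatic in an important case. Let $F:\mathbb R^n\rightrightarrows\mathbb R^n$ be semialgebraic with an $n$-dimensional graph, and suppose that $\operatorname{reg}(\Phi,x,R',s)<\infty$ for some $R'>R$. The sets $\Phi^{-1}(y)$ are finite, with uniformly bounded cardinality, for a dense set of $y$. By Lemma 2.3, any finitely many distinct points of $\Phi^{-1}(y)\cap\mathbb B[x,R]$ persist when $y$ is moved slightly. Thus $\operatorname{mult}(\Phi,x,R)<\infty$, whether or not $f$ is semialgebraic.

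## 3. Counting theorems of Kantorovich's type

**Definition 3.1.** Let $q\ge1$ be an integer and $\alpha\in(0,1]$. The data $(X,Y,f,F,x,\tau,r,s)$ are *of type $(q,\alpha)$* if (2.1) holds and

$$2\beta K\le\alpha,\qquad 2\varrho\le r,\qquad \operatorname{mult}(\Phi,x,3\varrho)\le q .$$

We denote by $N(q,\alpha)$ the supremum, over all such data, of the number of solutions of (1.1) in $\mathbb B[x,\varrho]$.

The Pell numbers are defined by $\pi_1=1$, $\pi_2=2$ and $\pi_q=2\pi_{q-1}+\pi_{q-2}$. They grow like $(1+\sqrt2)^q$ and exceed $2^{q-1}$ for $q\ge3$.

**Theorem 3.2.** *Put $\alpha_*=12\sqrt2-16\approx0.9706$. The following statements hold with constants $C$ depending only on $\alpha$.*

*(a) If $0<\alpha\le5/9$, then $N(q,\alpha)=2^{q-1}$.*

*(b) If $5/9<\alpha<3/4$, then $\pi_q\le N(q,\alpha)\le C^{q-1}$.*

*(c) If $3/4<\alpha<\alpha_*$, then $q!\le N(q,\alpha)\le q^{Cq}$.*

*(d) If $\alpha_*<\alpha\le1$, then for all sufficiently large $q$ there are data of type $(q,\alpha)$ with infinitely many solutions in $\mathbb B[x,\varrho]$.*

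*The upper bounds in (a) and (b) need only $\varrho\le r$ in place of $2\varrho\le r$. Under this weaker condition, for every $\alpha<1$, the number of solutions is at most $q^{Cq}$ if $X$ is a Hilbert space, and at most $C^{n(q-1)}$ if $\dim X=n$.*

The upper bounds rest on a purely metric lemma. Its first part is a Kraft-type inequality, proved by a merging step like that of Huffman [7]. A sum of the same form is considered for ordered nearest neighbor graphs in [2, Problem 1]. That paper also uses nested subsets of decreasing diameter, as we do in the other two parts.

**Lemma 3.3.** *Let $P$ be a finite nonempty subset of a metric space and let $0<\lambda<1$. Suppose that each $a\in P$ is assigned a set $W(a)$ of at most $q$ points such that*

$$d(b,W(a))\le\lambda\, d(a,b)\qquad\text{for all }a,b\in P.\tag{3.1}$$

*(i) If $\lambda<1/3$, then $\sum_{a\in P}2^{1-|W(a)|}\le1$. In particular $|P|\le2^{q-1}$.*

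*(ii) If $\lambda<1/2$, then $|P|\le2^{m(q-1)}$, where $m$ is the least integer with $\max\{2/3,2\lambda\}^m\le1/9$.*

*(iii) If every $S\subset P$ is the union of at most $M$ sets of diameter at most $\frac{1-\lambda}4\operatorname{diam}S$, then $|P|\le M^{q-1}$.*

**Proof.** Say that $w\in W(a)$ *represents* $b$ if $d(b,w)\le\lambda d(a,b)$. In that case

$$(1-\lambda)\,d(a,b)\le d(a,w)\le(1+\lambda)\,d(a,b).\tag{3.2}$$

The point $a$ belongs to $W(a)$, where it represents only itself.

(i) We use induction on $|P|$, the case $|P|=1$ being clear. Let $a,b$ be a closest pair of distinct points of $P$, labeled so that $|W(a)|\le|W(b)|$. Let $w\in W(a)$ represent $b$; then $w\ne a$. If $w$ also represented some $c\in P\setminus\{a,b\}$, we would have

$$d(b,c)\le\lambda\big(d(a,b)+d(a,c)\big)\le\lambda\big(2d(a,b)+d(b,c)\big)\le3\lambda\, d(b,c),$$

which is impossible. Therefore (3.1) remains true after deleting $b$ from $P$ and $w$ from $W(a)$. This operation changes the sum by $2^{1-|W(a)|}-2^{1-|W(b)|}\ge0$, and the new sum is at most $1$ by induction.

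(ii) We construct sets $P=S_0\supset S_1\supset\cdots$. Suppose that $D_j=\operatorname{diam}S_j>0$. For $a\in S_j$, let $n_j(a)$ be the number of $w\in W(a)$ with

$$\tfrac13(1-\lambda)D_j\le d(a,w)\le(1+\lambda)D_j .$$

Choose $a_j\in S_j$ minimizing $n_j$. By (3.2), $S_j$ is covered by $\mathbb B[a_j,D_j/3]$ together with $n_j(a_j)$ balls of radius $\lambda D_j$. Let $S_{j+1}$ be the largest intersection of $S_j$ with one of these balls. Then

$$|S_j|\le(1+n_j(a_j))\,|S_{j+1}|,\qquad D_{j+1}\le\max\{2/3,2\lambda\}\,D_j .$$

The construction ends with a singleton $S_J=\{a\}$. Since $a$ belongs to every $S_j$,

$$|P|\le\prod_{j<J}(1+n_j(a))\le2^{\sum_{j<J}n_j(a)} .$$

If $w\in W(a)$ is counted at two indices $j<j'$, then $D_{j'}\ge\frac{1-\lambda}{3(1+\lambda)}D_j>D_j/9$, so $j'-j<m$. Thus each $w$ is counted at most $m$ times, and $w=a$ is never counted. The exponent is therefore at most $m(q-1)$.

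(iii) Repeatedly passing to the largest piece gives $P=S_0\supset\dots\supset S_J=\{a\}$ with $|P|\le M^J$, where $D_j=\operatorname{diam}S_j>0$ and $D_{j+1}\le\frac{1-\lambda}4D_j$ for $j<J$. For each $j<J$ there is $b_j\in S_j$ with $D_j/2\le d(a,b_j)\le D_j$. By (3.2), a point $w_j\in W(a)$ representing $b_j$ satisfies

$$\tfrac12(1-\lambda)D_j\le d(a,w_j)<2D_j .$$

These intervals are pairwise disjoint and exclude $0$. Hence $J\le q-1$. □

We next apply the lemma to Lipschitz perturbations of a metrically regular mapping.

**Proposition 3.4.** *Let $\varrho>0$, $\tau>\operatorname{reg}(\Phi,x,3\varrho,s)$ and $\operatorname{mult}(\Phi,x,3\varrho)\le q$. Let $g$ be a $Y$-valued function that is Lipschitz on $\mathbb B[x,\varrho]$ with constant $\lambda/\tau$, where $0<\lambda<1$. Then, with $C=C(\lambda)$, the number of points $u\in\mathbb B[x,\varrho]$ satisfying $g(u)\in\Phi(u)$ is at most*

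- *$2^{q-1}$ if $\lambda\le1/3$;*
- *$C^{q-1}$ if $\lambda<1/2$;*
- *$C^{n(q-1)}$ if $\dim X=n$;*
- *$q^{Cq}$ if $X$ is a Hilbert space.*

**Proof.** Let $P$ be any finite nonempty set of such points. Fix $\kappa$ with $\operatorname{reg}(\Phi,x,3\varrho,s)<\kappa<\tau$. For $z$ in the domain of $g$, put $W(z)=\Phi^{-1}(g(z))\cap\mathbb B[x,3\varrho]$, so that $|W(z)|\le q$. For $p\in P$, Lemma 2.3 gives

$$d(p,W(z))\le\kappa\|g(p)-g(z)\|\quad\text{whenever the right side is at most }2\varrho.\tag{3.3}$$

In particular, with $\lambda'=\lambda\kappa/\tau<\lambda$,

$$d(p,W(z))\le\lambda'\|p-z\|\qquad(p\in P,\ z\in\mathbb B[x,\varrho]).\tag{3.4}$$

The first bound follows from Lemma 3.3(i) applied with $\lambda'$, and the second from Lemma 3.3(ii) applied with $\lambda$.

Put $\varepsilon=(1-\lambda)/8$. In dimension $n$, a ball of radius $D$ is covered by at most $(1+2/\varepsilon)^n$ balls of radius $\varepsilon D$, by the usual volume argument. Lemma 3.3(iii) gives the third bound.

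Finally, let $X$ be a Hilbert space and $S\subset P\cap\mathbb B[z,\rho]$. Replacing $z$ by its projection onto $\mathbb B[x,\varrho]$ preserves this inclusion. By (3.4), $S$ is then covered by $q$ balls of radius $\lambda\rho$. Iterating $k$ times, where $\lambda^k\le\varepsilon$, shows that Lemma 3.3(iii) applies with $M=q^k$. □

For the lower bounds we need contractions with many fixed points. A *$(q,\mu)$-model* on a Banach space $Z$ is a $\mu$-Lipschitz mapping $T:Z\rightrightarrows Z$ such that $1\le|T(z)|\le q$ for all $z$, and $T(z)=\{0\}$ outside a bounded set. The range of a model is bounded. We build models by repeatedly replacing fixed points with small clusters; compare the iterated blow-ups of point sets in [2].

**Lemma 3.5.** *For every $q\ge1$ there is a $(q,\mu)$-model with at least*

*(i) $2^{q-1}$ fixed points, if $Z=\mathbb R$ and $\mu>0$;*

*(ii) $\pi_q$ fixed points, if $Z=\mathbb R$ and $\mu>1/3$;*

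*(iii) $q!$ fixed points, if $Z=\ell_1$ and $\mu>1/2$.*

**Proof.** For $q=1$ take $T\equiv\{0\}$. We describe a common induction step.

Suppose that we are given finitely many distinct points $p_j\in Z$, at most $q$ unit vectors $v_i$ (repetitions allowed), and real numbers $a_{ij}$ such that

$$|a_{ij}-a_{ik}|<\mu\|p_j-p_k\|\quad(j\ne k).$$

Suppose also that the set $A_j=\{a_{ij}v_i\}_i$ contains $p_j$ and exactly $c_j\ge1$ other points.

Take $\delta>0$ small and $R$ large. The function equal to $a_{ij}$ on $\mathbb B[p_j,\delta]$ and to $0$ outside $\mathbb B[0,R]$ is $\mu$-Lipschitz on its domain. By McShane's theorem [10] it has a $\mu$-Lipschitz extension $\phi_i:Z\to\mathbb R$. Thus $T^0(z)=\{\phi_i(z)v_i\}_i$ is a $(q,\mu)$-model which equals $A_j$ on $\mathbb B[p_j,\delta]$.

Let $T_j$ be a $(q-c_j,\mu)$-model. Define

$$T(z)=\big(A_j\setminus\{p_j\}\big)\cup\Big(p_j+\varepsilon\, T_j\big((z-p_j)/\varepsilon\big)\Big)\quad\text{for }z\in\mathbb B[p_j,\delta],$$

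and $T=T^0$ elsewhere. For small $\varepsilon>0$, the two formulas agree when $\delta/2\le\|z-p_j\|\le\delta$. Hence $T$ is locally $\mu$-Lipschitz, and subdividing segments shows that it is globally $\mu$-Lipschitz. Its values have at most $q$ points. For small $\varepsilon$, each fixed point $z$ of $T_j$ gives a fixed point $p_j+\varepsilon z\in\mathbb B[p_j,\delta]$ of $T$. So $T$ has at least as many fixed points as all the $T_j$ together.

(i) For $q\ge2$ take the points $0,1$, the vectors $v_1=v_2=1$, and $a_{1j}=0$, $a_{2j}=1$. Both $c_j$ equal $1$, so the number of fixed points doubles at each step.

(ii) For $q=2$ use (i). For $q\ge3$ take $p_j=j$ for $j=-1,0,1$, the vectors $v_1=v_2=v_3=1$, and

$$a_{1j}=\frac{j-2}3,\qquad a_{2j}=-\frac j3,\qquad a_{3j}=\frac{j+2}3 .$$

Then $A_{-1}=\{-1,\frac13\}$, $A_0=\{-\frac23,0,\frac23\}$ and $A_1=\{-\frac13,1\}$. The numbers $c_j$ are $1,2,1$, which gives the Pell recursion.

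(iii) For $q\ge2$ take $p_j=v_j=e_j$ for $j=1,\dots,q$, with $a_{jj}=1$ and $a_{ij}=0$ for $i\ne j$. Since $\|e_j-e_k\|_1=2$, the required inequality holds. Here $A_j=\{e_j,0\}$, so every $c_j$ equals $1$ and the number of fixed points is multiplied by $q$. □

The next lemma turns a model into a generalized equation. It will also be used in Section 4.

**Lemma 3.6.** *Let $h(t)=t^2/2$ or $h(t)=t^2/(1-t)$. Let $\sigma\in(0,1)$ satisfy $\mu:=h'(\sigma)<1$, and put $d_0=\sigma-h(\sigma)>0$. Suppose that some $(q,\mu)$-model on $Z$ has at least $m$ fixed points. Equip $X=Y=\mathbb R\times Z$ with the norm $|t|+\|z\|$, and put*

$$f(t,z)=-\big(h(t),h'(t)z\big).$$

*Then $f(0)=0$ and $Df(0)=0$. For the first choice of $h$ we have $\|D^2f\|\equiv1$. For the second, $f$ is analytic on the open unit ball and $\|D^kf(0)/k!\|=1$ for $k\ge2$.*

*Moreover, for every $\varepsilon>0$ there is $F:X\rightrightarrows Y$ such that*

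- *$F^{-1}$ is $1$-Lipschitz on $Y$, with nonempty values of at most $q$ points;*
- *$d(0,F(0))=d_0$;*
- *(1.1) has at least $m$ solutions in $\mathbb B[0,\sigma+\varepsilon]$.*

**Proof.** The product $(t,z)(t',z')=(tt',tz'+t'z)$ makes $X$ a commutative Banach algebra whose unit has norm one. In this algebra $-f(u)$ equals $u^2/2$ or $\sum_{k\ge2}u^k$, respectively. This proves the assertions about $f$.

Conjugating the model by a translation and a dilation, we obtain a $\mu$-Lipschitz mapping $T$ with $0\in T(0)$ and with $m$ fixed points of norm at most $\varepsilon$. Define

$$F^{-1}(y,w)=\{d_0+y\}\times T(w/\mu).$$

The first property is immediate. Every $(y,w)\in F(0)$ has $y=-d_0$, and $(-d_0,0)\in F(0)$, which gives the second. Finally, $F^{-1}(-f(\sigma,z))=\{\sigma\}\times T(z)$. Thus $(\sigma,z)$ solves (1.1) whenever $z\in T(z)$. □

**Proof of Theorem 3.2.** Put $\lambda=1-\sqrt{1-\alpha}$. The values $\alpha=5/9,\ 3/4,\ \alpha_*$ correspond to $\lambda=1/3,\ 1/2,\ 2\sqrt2-2$.

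*Upper bounds.* We may assume that $\varrho>0$. The condition $2\beta K\le\alpha$ is equivalent to $K\varrho\le\lambda$. With $g(u)=Df(x)u-f(u)$, problem (1.1) reads $g(u)\in\Phi(u)$, and

$$\tau\|Dg(u)\|\le K\|u-x\|\le\frac\lambda\varrho\|u-x\|\qquad(u\in\mathbb B[x,r]).\tag{3.5}$$

If $\varrho\le r$ and $\alpha<1$, Proposition 3.4 applies. It gives the upper bounds in (a) and (b) and the final assertions of the theorem.

For (c), keep the notation $P$ and $W$ from the proof of Proposition 3.4. Integrating (3.5) along a segment gives

$$\tau\|g(p)-g(z)\|\le\frac\lambda{2\varrho}\big(\varrho+\|z-x\|\big)\|p-z\|\qquad(p\in P,\ z\in\mathbb B[x,r]).\tag{3.6}$$

Taking $z=x$ and using (3.3), we see that $P$ is covered by $q$ balls of radius $\rho_1=\lambda\varrho/2$.

Now let $\emptyset\ne S\subset P\cap\mathbb B[z,\rho]$ with $\rho\le\rho_1$. Then $\|z-x\|\le\varrho+\rho_1\le r$. By (3.3) and (3.6), $S$ is covered by the balls of radius $\theta\rho$ centered at the points of $W(z)$, where

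$$\theta=\lambda\left(1+\frac\lambda4\right).$$

We have $\theta<1$ precisely because $\lambda<2\sqrt2-2$. Choose $k\ge1$ with $\theta^k\le(1-\lambda)/8$.

Let $P'$ be the part of $P$ in one of the first $q$ balls. A subset of $P'$ of diameter $D$ lies in a ball of radius $\min\{D,\rho_1\}$. It is therefore covered by $q^k$ balls of radius $\theta^kD$. By (3.4) and Lemma 3.3(iii), $|P'|\le q^{k(q-1)}$. Hence $|P|\le q^{kq}$.

*Lower bounds in (a)–(c).* Choose $\sigma<\lambda$ larger than $0$, $1/3$ or $1/2$, respectively. We apply Lemmas 3.5 and 3.6 with $h(t)=t^2/2$, so that $\mu=\sigma$ and $2d_0=1-(1-\sigma)^2<\alpha$. Put $x=0$ and $\tau=\sqrt{\alpha/(2d_0)}>1$. Then $\Phi=F$, $\beta=\tau d_0$, $K=\tau$ and $2\beta K=\alpha$. Moreover,

$$\varrho=\frac{2\tau d_0}{1+\sqrt{1-\alpha}}>\frac{2d_0}{1+\sqrt{1-2d_0}}=\sigma .$$

Taking $\varepsilon=\varrho-\sigma$, $r=2\varrho$ and $s>d_0$ gives data of type $(q,\alpha)$ with the required number of solutions.

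*Proof of (d).* Put $\omega=\sqrt2-1$, so that $\omega^2=1-2\omega$ and $\lambda>2\omega$. Choose $\varrho\in(2\omega,\lambda)$. Then choose $\tau>1$ and $\nu\in(1,\infty)$ with $\tau2^{1/\nu}\varrho\le\lambda$.

Let $Y=\ell_\nu$ and $X=\mathbb R\times\ell_1$. In $X$ consider the vectors

$$c=(1,0),\qquad u_i=(0,e_i),\qquad v_i=(c-u_i)/\omega\qquad(i\ge1).$$

The closed absolutely convex hull of all the $u_i$ and $v_i$ is bounded. It contains $c/(1+\omega)$ and every $u_i$, so it is a neighborhood of $0$. We take it as the unit ball of an equivalent norm on $X$.

Define a continuous quadratic map $Q:X\to Y$ by

$$Q(t,\xi)_k=\xi_k\Big(2(1-\omega)t+2\omega\sum_j\xi_j+\omega^2\xi_k\Big),$$

and let $B$ be the associated symmetric bilinear map. Then $B(c,c)=0$ and $B(c,u_i)=(1-\omega)e_i$. Using $\omega^2=1-2\omega$, we find for $i\ne j$ that

$$\begin{aligned}
B(u_i,u_i)&=e_i, & B(u_i,v_i)&=-e_i, & B(v_i,v_i)&=-e_i,\\
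B(u_i,u_j)&=\omega(e_i+e_j), & B(u_i,v_j)&=\omega e_i-e_j, & B(v_i,v_j)&=-e_i-e_j .
\end{aligned}$$

Consequently $\|B\|\le2^{1/\nu}$. With $f=-Q/2$ and $x=0$ we obtain $K\varrho\le\lambda$.

Define $d_0$ by $2\tau d_0=(1+\sqrt{1-\alpha})\varrho$, and set

$$\phi_0(y)=\max\{0,\ d_0-\|y\|\},\qquad \phi_i(y)=\max\big\{0,\ \omega\varrho-\|y-\tfrac12\varrho^2e_i\|\big\}\quad(i\ge1),$$

$$F^{-1}(y)=\{\phi_0(y)u_1\}\cup\{\varrho c-\phi_i(y)v_i:\ i\ge1\}.$$

Every branch is $1$-Lipschitz, and hence so is $F^{-1}$.

To bound its cardinality, put $\delta=\frac12\varrho^2-\omega\varrho>0$ and $I=\{i\ge1:\phi_i(y)>0\}$. For $i\in I$, the $i$-th coordinate of $y$ exceeds $\delta$. If $I$ is nonempty, fixing one $i\in I$ gives

$$(|I|-1)\,\delta^\nu\le\|y-\tfrac12\varrho^2e_i\|^\nu<(\omega\varrho)^\nu .$$

The branches with index $i\ge1$ outside $I$ all take the value $\varrho c$. Therefore $|F^{-1}(y)|\le3+(\omega\varrho/\delta)^\nu$ for every $y$.

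The branches with $i\ge1$ never vanish, because $c$ and $v_i$ are linearly independent. Thus $F(0)=\{y:\|y\|\ge d_0\}$ and $\beta=\tau d_0$, so $\varrho$ is indeed the Kantorovich radius. With $r=2\varrho$ and $s>d_0$, the data are of type $(q,\alpha)$ for every $q\ge3+(\omega\varrho/\delta)^\nu$.

Finally, $-f(\varrho u_i)=\frac12\varrho^2e_i$, and at this point the $i$-th branch equals $\varrho c-\omega\varrho v_i=\varrho u_i$. So all the points $\varrho u_i\in\mathbb B[0,\varrho]$ solve (1.1). □

The same lemmas bound the number of fixed points of a finite-valued contraction.

**Corollary 3.7.** *Let $T$ be a $\lambda$-Lipschitz set-valued mapping of a metric space into itself, with $0<\lambda<1$ and $1\le|T(z)|\le q$. Then $T$ has at most $q^{Cq}$ fixed points, where $C=C(\lambda)$. It has at most $C^{q-1}$ fixed points if $\lambda<1/2$, and at most $2^{q-1}$ if $\lambda<1/3$. The bound $2^{q-1}$ is attained, and neither $1/3$ nor $1/2$ can be replaced by a larger number.*

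**Proof.** Apply Lemma 3.3 with $W=T$ to finite sets of fixed points. For part (iii), note that the fixed points in $\mathbb B[z,\rho]$ are covered by the balls $\mathbb B[w,\lambda\rho]$ with $w\in T(z)$, and iterate. The last sentence follows from Lemma 3.5. □

**Remark 3.8.** The solutions constructed for (a)–(c) are all limits of Newton sequences starting at $x=0$. Indeed, with $x_n=(t_n,z_n)$, iteration (1.2) consists of the scalar Newton iteration for $t^2/2-t+d_0=0$, for which $t_n\uparrow\sigma$ quadratically, together with

$$z_{n+1}\in T\big(\sigma^{-1}(t_nz_{n+1}+(t_{n+1}-t_n)z_n)\big).$$

As a function of $z_{n+1}$, the right side is $\sigma$-Lipschitz. Given a fixed point $z^*$ of $T$, its value at $z^*$ lies within $(\sigma-t_n)(\|z^*\|+\|z_n\|)$ of $z^*$. Since $T$ has bounded range, Nadler's iteration [11] started at $z^*$ yields an admissible $z_{n+1}$ with $\|z_{n+1}-z^*\|=O(\sigma-t_n)$.

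**Remark 3.9.** The lower bounds in (a) and (b) already hold with $X=Y=\mathbb R$ and $f(t)=-t^2/2$. Take a $(q,\sigma)$-model $T$ that equals $\{0\}$ outside $(-R,R)$, put $\sigma'=\sigma+\varepsilon R$, and define

$$F^{-1}(y)=\begin{cases}\sigma'+\varepsilon\, T\big((\sqrt{2y}-\sigma')/\varepsilon\big),& y\ge\sigma^2/2,\\ \{\sigma'+y-\sigma^2/2\},& y\le\sigma^2/2 .\end{cases}$$

This mapping is $1$-Lipschitz. For small $\varepsilon$ we have $d(0,F(0))=d_0+\varepsilon R$, and the fixed points of $T$ give solutions in $[\sigma,\sigma+2\varepsilon R]$. The strict inequalities in the proof above persist for small $\varepsilon$.

## 4. Counting theorems of Smale's type

Let $f$ now be analytic on an open set containing $\mathbb B[x,r]$. Keep the notation $\Phi$ and $\beta$, and put, as in [1],

$$\gamma=\sup_{k\ge2}\Big(\tau\Big\|\frac{D^kf(x)}{k!}\Big\|\Big)^{1/(k-1)} .$$

For $0<\alpha<3-2\sqrt2$, the relevant radius in this section is

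$$\varrho=\frac{t_\alpha}\alpha\,\beta,\qquad\text{where}\quad t_\alpha=\frac{1+\alpha-\sqrt{\alpha^2-6\alpha+1}}4 .$$

Let $N_S(q,\alpha)$ be the supremum of the number of solutions of (1.1) in $\mathbb B[x,\varrho]$, over all data satisfying (2.1) and

$$\beta\gamma\le\alpha,\qquad\varrho\le r,\qquad\operatorname{mult}(\Phi,x,3\varrho)\le q .$$

For $\alpha=\alpha_0\approx0.1307$, these are the hypotheses of [1, Theorem 4.7] together with the multiplicity bound.

**Theorem 4.1.** *Put $\alpha_1=3-5/\sqrt3\approx0.1132$ and $\alpha_2=3-7/\sqrt6\approx0.1423$.*

*(a) If $0<\alpha\le\alpha_1$, then $N_S(q,\alpha)=2^{q-1}$.*

*(b) If $\alpha_1<\alpha<\alpha_2$, then $\pi_q\le N_S(q,\alpha)\le C^{q-1}$ with $C=C(\alpha)$.*

*(c) If $\alpha_2<\alpha<3-2\sqrt2$, then $N_S(q,\alpha)\ge q!$.*

**Proof.** Let $h(t)=t^2/(1-t)$. Then

$$h'(t)=\frac1{(1-t)^2}-1,\qquad t-h(t)=3-2(1-t)-\frac1{1-t}.$$

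The function $t-h(t)$ increases from $0$ to $3-2\sqrt2$ on $[0,1-1/\sqrt2]$, and its inverse is $\alpha\mapsto t_\alpha$. We have $h'(t)=1/3$ when $1-t=\sqrt3/2$, and $h'(t)=1/2$ when $1-t=\sqrt{2/3}$. Hence $\lambda=h'(t_\alpha)$ increases with $\alpha$, is less than $1$, and takes the values $1/3$ and $1/2$ at $\alpha_1$ and $\alpha_2$.

For the upper bounds, assume $\varrho>0$ and note that $\gamma\varrho\le t_\alpha<1$. The Taylor series of $f$ at $x$ therefore converges on $\mathbb B[x,\varrho]$. It represents $f$ there, by the identity theorem along segments. For $g(u)=Df(x)u-f(u)$ and $u\in\mathbb B[x,\varrho]$ we obtain

$$\tau\|Dg(u)\|\le\sum_{k\ge2}k(\gamma\varrho)^{k-1}=h'(\gamma\varrho)\le\lambda .\tag{4.1}$$

Proposition 3.4 gives the upper bounds in (a) and (b).

For the lower bounds, choose $0<\sigma<t_\alpha$ with $h'(\sigma)$ larger than $0$, $1/3$ or $1/2$, respectively. Apply Lemmas 3.5 and 3.6 with the present $h$. Then $d_0=\sigma-h(\sigma)<\alpha$. With $x=0$ and $\tau=\sqrt{\alpha/d_0}>1$ we have $\beta=\tau d_0$, $\gamma=\tau$ and $\beta\gamma=\alpha$. The function $t/(t-h(t))=(1-t)/(1-2t)$ is increasing on $(0,1/2)$, so

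$$\sigma<\frac{t_\alpha}\alpha\,d_0<\varrho=\frac{t_\alpha}\tau<1 .$$

It remains to take $\varepsilon=\varrho-\sigma$, $r=\varrho$ and $s>d_0$. □

**Remark 4.2.** Since $\alpha_1<\alpha_0<\alpha_2$, the test of [1, Theorem 4.7] falls under case (b). It admits an exponential bound that is uniform over all Banach spaces, but it allows five solutions when $q=3$. The possibility of a larger constant is raised in [1, Remark 4.12], with reference to Wang's value $3-2\sqrt2$ for equations [17]. By (c), enlarging the constant beyond $\alpha_2$ would forfeit the exponential bound.

**Remark 4.3.** Estimate (4.1) also gives a statement of $\gamma$-theory type, in which $\beta$ plays no role. Let $\varrho>0$ be any radius such that $f$ is analytic near $\mathbb B[x,\varrho]$, $\tau>\operatorname{reg}(\Phi,x,3\varrho,s)$ and $\operatorname{mult}(\Phi,x,3\varrho)\le q$. If $\gamma\varrho\le1-\sqrt3/2$, then $\mathbb B[x,\varrho]$ contains at most $2^{q-1}$ solutions of (1.1).

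## 5. Concluding remarks

For metrically regular generalized equations whose linearization has multiplicity at most $q$, the uniqueness clause of Kantorovich's theorem is replaced by the sharp bound $2^{q-1}$. This bound holds for all $q$ exactly when $\alpha\le5/9$.

Several questions remain open. We have not determined the growth of $N(q,\alpha)$ at $\alpha=3/4$ or its finiteness at $\alpha=\alpha_*$. We also do not know the best constants in parts (b) and (c) of Theorem 3.2, or the range of $\alpha$ in which $N_S(q,\alpha)$ is finite. Finally, our extremal examples use branching graphs, which the framework of [1] permits. Smaller bounds may hold when the graph of $F$ is a manifold, as it is for maximal monotone operators in finite dimensions.
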